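\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Thresholds for the separable rank of random induced states}
\author{Claude}
\date{Autonomous unpublished manuscript}

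\begin{abstract}
A random state on $\C^d\ot\C^d$ induced by an environment $\C^s$ is typically separable once $s$ exceeds a threshold $s_0(d)$ of order roughly $d^3$. We ask how many product states, pure or mixed, are then needed to write it down exactly. We show that, as $d\to\infty$, this number undergoes two sharp transitions inside the separable phase. It is of order $d^3$ for $s$ between $s_0$ and $d^3/4$. It is of order $d^2$, but exceeds $d^2$ by a constant factor, for $s$ between $d^3/4$ and $4d^3$. It equals $d^2$ for $s$ beyond $4d^3$. These statements hold with probability tending to one, provided that $s$ stays away from the endpoints by a fixed factor. The first range is nonempty, since we prove $s_0\le(5/24+o(1))d^3$. If only pure product states are allowed, the number of terms is of order $d^3$ in all three ranges. The proofs use Gaussian processes, free probability and block designs.
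\end{abstract}

\maketitle

\section{Introduction}

Random induced states describe a quantum system which, together with its environment, is in a uniformly distributed pure state. When the system is $\C^d\ot\C^d$ and the environment is $\C^s$, many properties of such a state appear abruptly as $s$ grows. Aubrun, Szarek and Ye \cite{ASY} proved that separability has a sharp threshold $s_0(d)$, with $cd^3\le s_0(d)\le Cd^3\log^2d$. Thresholds are also known for a number of necessary or sufficient conditions for separability \cite{Aubrun,CNY,JLN,LM}.

Here we look at what happens after the state has become separable: \emph{how many product states does it take to make it?} The \emph{separable rank} $R(\rho)$ is the least number of terms in a decomposition
\[
\rho=\sum_{i=1}^r p_i\,\sigma_i\ot\tau_i ,
\]
where $p$ is a probability vector and $\sigma_i,\tau_i$ are states. Equivalently, it is the least number of values of a shared random variable from which two distant parties can prepare $\rho$ exactly. If $\sigma_i$ and $\tau_i$ are required to be pure, the corresponding number is the \emph{length} $L(\rho)$.

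Carath\'eodory's theorem gives $R\le L\le d^4$ for every separable state \cite{Horodecki}. By counting dimensions, almost every separable state has $L>d^3/4$ (Lockhart \cite{Lockhart}, Chen and \DJ okovi\'c \cite{CD}). Also, $R$ is at least the operator Schmidt rank, which almost surely equals $d^2$. More is known for states of small operator Schmidt rank, and for diagonal states, where $R$ is the nonnegative rank of a matrix \cite{DDN,DN,VM}. For random states in high dimension we are not aware of earlier bounds beyond the general ones just quoted.

We determine the order of both quantities. The length is of order $d^3$ as soon as $s\ge(1+\e)s_0$, so for $L$ the dimension count is correct up to a constant. The separable rank behaves differently. It is of order $d^3$ just above $s_0$, so that mixed product states give at most a constant factor of savings there, although each has about $d/2$ times as many parameters as a pure one. At $s\sim d^3/4$ the separable rank drops to order $d^2$. At $s\sim4d^3$ it reaches its least possible value $d^2$.

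Both constants come from the edges of the semicircle law. Heuristically, $\rho$ is $d^{-2}(I+G/\sqrt s)$, where $G$ is a GUE matrix. Contracting $G$ with a pure state of the first party leaves a $d\times d$ GUE matrix, whose spectrum fills $[-2\sqrt d,2\sqrt d]$. With only $d^2$ terms, the $\tau_i$ are determined linearly by the $\sigma_i$. They are then shifted GUE matrices, and the shift has to clear the \emph{lower} edge, which forces $\sqrt s\ge d\cdot2\sqrt d$. With a large multiple of $d^2$ terms, there is enough freedom to concentrate each $\tau_i$ at the \emph{upper} edge. Pairing $\rho$ with $G$ then gives the condition $d^2/\sqrt s\le2\sqrt d$. To go further, both factors must have a component of low rank. Such components carry only $O(d)$ parameters each, and so about $d^3$ terms are needed.

Section \ref{sec:main} contains the notation, the main theorem and an overview of its proof. The thresholds $d^3/4$ and $4d^3$ are established in Sections \ref{sec:quarter} and \ref{sec:four}. Section \ref{sec:length} deals with the length, and Section \ref{sec:s0} shows that $s_0$ lies strictly below $d^3/4$. Section \ref{sec:misc} collects remarks and open questions. The general probabilistic lemmas are proved in two appendices.

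\section{Notation, background and the main theorem}\label{sec:main}

Throughout, $n=d^2$ and $m=d^4$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $d\to\infty$. We write $C,c$ for positive constants, which are absolute unless a dependence is indicated. Euclidean norms, including the Hilbert--Schmidt norm, are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$.

Let $H_d$ be the real Hilbert space of Hermitian $d\times d$ matrices, and let $H=H_d\ot H_d$. Their dimensions are $n$ and $m$. The matrix units are $E_{ab}$, and $\cD\subset H_d$ is the set of states on $\C^d$.

\subsection{Gaussian tools}

A \emph{GUE matrix} is a standard Gaussian vector $g$ in $H_d$. It satisfies $\E\|g\|\le2\sqrt d$ and $\P(\|g\|>2\sqrt d+t)\le e^{-t^2/2}$. We denote by $G$ a standard Gaussian vector in $H$, by $\gamma$ its law, and by $G^\circ$ its traceless part.

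The \emph{Gaussian width} of a bounded subset $\cA$ of a Euclidean space is $w(\cA)=\E\sup_{x\in\cA}\la\Gamma,x\ra$, where $\Gamma$ is a standard Gaussian vector in that space. It does not increase under orthogonal projections, and $w(\cD)\le2\sqrt d$. Besides Gaussian concentration, we use two classical inequalities (see \cite{Vershynin}).
\begin{itemize}
\item \emph{Sudakov:} $\cA$ is covered by $\exp(Cw(\cA)^2/t^2)$ balls of radius $t$ centered in $\cA$.
\item \emph{Chevet:} the width of $\{x\ot y:x\in\cA,\ y\in\cB\}$ is at most $Cw(\cA)\sup_{\cB}|y|+Cw(\cB)\sup_{\cA}|x|$.
\end{itemize}

We also need a nonlinear variant of the width. Let $Y$ be a Lipschitz function of $G$ with values in a Euclidean space, and suppose that $\E Y=0$. Put
\[
w_Y(\cA)=\E\sup_{x\in\cA}\la Y,x\ra .
\]
Like $w$, this functional is monotone, invariant under translations and additive under Minkowski sums. The following lemma is proved in Appendix \ref{app:test}.

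\begin{lemma}\label{lem:test}
Let $Y$ be a centered $\Lambda$-Lipschitz function of $G$, and let $\cA$ be a nonempty compact subset of its target space.
\begin{itemize}
\item[(a)] We have $w_Y(\cA)\le\frac\pi2\Lambda\,w(\cA)$.
\item[(b)] If the target space is $H$ and $\E\la Y,G\ra-w_Y(\cA)\ge\delta m$ with $\delta>0$, then $\gamma(\cA)\le2\exp(-\delta^2m/2\Lambda^2)$.
\end{itemize}
\end{lemma}

\subsection{Quantum states}

We extend the word ``separable'' and the quantities $R$ and $L$ to positive multiples of states, and we set $R=L=\infty$ for entangled states. Both $R$ and $L$ are subadditive.

Let $\mu_{n,s}$ be the law of the partial trace over $\C^s$ of a uniformly distributed pure state on $\C^n\ot\C^s$. For $s\ge n$ it has a density proportional to $(\det\rho)^{s-n}$. If $K$ is a convex body of states with $I/n$ in its interior, we write $K_0=K-I/n$ and denote by $\|\cdot\|_{K_0}$ the gauge of $K_0$. For the set $\cS$ of separable states, $\cS_0$ contains the centered ball of radius $1/n$ \cite{GB}. The separability threshold of \cite{ASY} is
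\[
s_0=s_0(d)=\big(\E\|G^\circ\|_{\cS_0}/n\big)^2 .
\]

We use the following results from \cite{ASY} (Theorem 2.3 and Propositions B.2, 3.1 and 3.3, in this order). In all of them $\rho$ has law $\mu_{n,s}$, and in the last three $s/n\to\infty$.
\begin{itemize}
\item[(F1)] There is $c_0>0$ such that $s_0\ge2c_0d^3$, and $\rho$ is w.h.p.\ entangled if $s\le c_0d^3$.
\item[(F2)] W.h.p., $\|\rho-I/n\|\le3/\sqrt{ns}$.
\item[(F3)] Uniformly in $K$, we have $\E\|\rho-I/n\|_{K_0}=(1+o(1))\E\|G^\circ\|_{K_0}/(n\sqrt s)$.
\item[(F4)] If $K_0$ contains the centered ball of radius $r$, the probability that $\|\rho-I/n\|_{K_0}$ differs from its median by at least $\eta$ is at most $Ce^{-cs}+Ce^{-cn^2sr^2\eta^2}$.
\end{itemize}

The next two lemmas reduce upper and lower bounds on $R(\rho)$ to Gaussian statements. They are proved in Appendix \ref{app:transfer}.

\begin{lemma}\label{lem:up}
For each $d$, let $S_1,\dots,S_r\in H_d$ be deterministic positive matrices, and let $\cC=\{\sum_iS_i\ot T_i:T_i\ge0\}$. Suppose that $I$ is interior to $\cC$ and that $\lambda I+G^\circ\in\cC$ w.h.p., where $\lambda=\lambda(d)\ge d^{3/2}/2$. If $s\ge(1+\e)\lambda^2$ for a fixed $\e>0$, then a state $\rho$ with law $\mu_{n,s}$ satisfies $R(\rho)\le r$ w.h.p.
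\end{lemma}

Put $\kappa=n\sqrt s$. Let $\cE$ be the set of states satisfying the inequality in (F2). For a set $\cA$ of states, define
\[
\widehat\cA=\kappa(\cA-I/n)+J,\qquad J=\{tI/d:|t|\le1\}\subset H .
\]
Note that $w(J)\le1$.

\begin{lemma}\label{lem:down}
If $c_0d^3\le s\le4d^3$ and $d$ is large, every compact set $\cA$ of states satisfies $\mu_{n,s}(\cA\cap\cE)\le\exp(Cd^{7/2})\,\gamma(\widehat\cA)$.
\end{lemma}

\subsection{Thresholds for the separable rank}

\begin{theorem}\label{thm:main}
Fix $\e\in(0,1)$, let $s=s(d)$, and let $\rho$ be a state on $\C^d\ot\C^d$ with law $\mu_{d^2,s}$. The following statements hold w.h.p., with positive constants $c(\e),C(\e)$ depending only on $\e$.
\begin{itemize}
\item[(i)] If $s\ge(1+\e)s_0(d)$, then $d^3/4<L(\rho)\le C\e^{-2}d^3$. In particular $R(\rho)\le C\e^{-2}d^3$.
\item[(ii)] If $s\le(1-\e)d^3/4$, then $R(\rho)\ge c\,\e^6d^3$.
\item[(iii)] If $s\ge(1+\e)d^3/4$, then $R(\rho)\le C(\e)d^2$.
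\item[(iv)] If $s\le(4-\e)d^3$, then $R(\rho)\ge(1+c(\e))d^2$.
\item[(v)] If $s\ge(4+\e)d^3$, then $R(\rho)=d^2$.
\end{itemize}
Moreover,
\begin{equation}\label{eq:s0}
\limsup_{d\to\infty}\frac{s_0(d)}{d^3}\le\frac5{24}<\frac14 .
\end{equation}
\end{theorem}

For example, $R(\rho)$ is typically of order $d^3$ when $s\sim0.24\,d^3$, and of order $d^2$ when $s\sim0.26\,d^3$. Taking $d=2^k$ and $s=2^{N-2k}$ gives a statement about qubits.

\begin{corollary}
Let $\rho$ be the joint state of two disjoint groups of $k$ qubits, taken from $N$ qubits in a random pure state, and let $k\to\infty$. W.h.p., the number $\log_2R(\rho)$ of shared classical bits needed to prepare $\rho$ is exactly $2k$ if $N\ge5k+3$, at most $2k+C$ if $N\ge5k-1$, and at least $3k-C$ (possibly infinite) if $N\le5k-3$.
\end{corollary}

\subsection{Overview of the proof}

For (iii) and (v), we choose the states of the first party in advance. A block design cuts $G$ into pieces living on $\C^k\ot\C^d$, where $k$ is a large constant. For (iii) we decompose each piece with the help of free probability. For (v) we use mutually unbiased bases.

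The lower bounds (ii) and (iv) have to cover decompositions which depend on $\rho$ in an arbitrary way. The relevant fact is that $\cD$, although of dimension $d^2-1$, has Hilbert--Schmidt nets of cardinality only $e^{O(d)}$. Specifying every local state up to a small error therefore cuts the set $\{R\le r\}$ into $e^{O(rd)}$ cells. Each cell has width at most about $2\sqrt d$, which yields (ii). For (iv) the width is too crude, and we replace it by $w_Y$ for a map $Y$ adapted to the cell.

Finally, (i) and \eqref{eq:s0} both start from an approximate decomposition. A separability criterion with control on the length then absorbs the error.

\section{Proof that $d^3/4$ is a threshold}\label{sec:quarter}

\subsection{Few terms above the threshold}\label{sec:blocks}

Fix $k\ge3$. By Wilson's theorem \cite{Wilson}, for every large $d'\equiv1\pmod{k(k-1)}$ there is a family of $k$-subsets of $\{1,\dots,d'\}$ covering each pair exactly once. Choose such a $d'$ with $d\le d'<d+k^2$. Delete the points beyond $d$, and replace each subset that lost a point by the pairs of its remaining points. We obtain a family of \emph{blocks} $B\subset\{1,\dots,d\}$, of size $k$ or $2$, covering each pair exactly once. Every point lies in at most $d/(k-1)$ blocks of size $k$, and in at most $k^3$ blocks of size $2$.

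We first treat a single block. Let $H_k'\subset H_k$ be the space of matrices with zero diagonal, and let $\Delta=k(k-1)$ be its dimension. Let $\Omega\subset\C^k$ be the set of vectors whose coordinates are cube roots of unity. For $Z\in H_k'\ot H_d$, let $\nu(Z)$ be the least $\lambda$ such that $\lambda I+Z$ is a sum of operators of the form $zz^\dagger\ot T$ and $E_{aa}\ot T$, with $z\in\Omega$ and $T\ge0$. The function $\nu$ is sublinear. These definitions also make sense for $k=2$.

\begin{lemma}\label{lem:block}
We always have $\nu(Z)\le k\|Z\|$. Moreover, let $\delta>0$, let $k$ be large enough in terms of $\delta$, and let $d$ be large enough in terms of $k$ and $\delta$. Then a standard Gaussian vector $Z$ in $H_k'\ot H_d$ satisfies
\[
\P\big(\nu(Z)>(\tfrac12+\delta)k\sqrt d\,\big)\le\exp(-\delta^2d/8).
\]
\end{lemma}

\begin{proof}
For $z\in\Omega$, let $v_z=(zz^\dagger-I)/\sqrt\Delta$, a unit vector in $H_k'$. Write $\E_z$ for the average over $\Omega$. The functions $z_a\bar z_b$ with $a\ne b$ are centered and orthonormal. Therefore
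\begin{equation}\label{eq:frame}
\E_zv_z=0,\qquad \Delta\E_z\la v_z,F\ra v_z=F\quad(F\in H_k').
\end{equation}
Since $zz^\dagger=I+\sqrt\Delta\,v_z$, we have the implication
\begin{equation}\label{eq:nu}
T_z\ge0\ \text{ and }\ \sqrt\Delta\,\E_zv_z\ot T_z=Z\quad\Longrightarrow\quad\nu(Z)\le\|\E_zT_z\| .
\end{equation}
Let $Z_z=\Delta^{-1/2}\sum_{a,b}\bar z_aZ_{ab}z_b\in H_d$ be the contraction of $Z$ with $v_z$. The choice $T_z=\sqrt\Delta\,(Z_z+\max_y\|Z_y\|I)$ proves the first assertion.

Now let $Z$ be Gaussian, so that each $Z_z$ is a GUE matrix, and put $X_z=Z_z/\sqrt d$. Let $U_0=1,\ U_1=x,\ U_2,\dots$ be the orthonormal polynomials of the semicircle law on $[-2,2]$. Take a polynomial $f=1+\sum_{j\ge1}f_jU_j$ proportional to a large even power of $2+x$. It is nonnegative on $\R$. Its coefficient $f_1$ is the mean of the semicircle law reweighted by $f$, so we may assume that $0<1/f_1<\frac12+\frac\delta4$. Define
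\[
h_z=\sum_{j\ge2}f_jU_j(X_z),\qquad \tilde h_z=\Delta\E_y\la v_z,v_y\ra h_y,
\]
\[
T_z=\frac{\sqrt{\Delta d}}{f_1}\Big(f(X_z)-\tilde h_z+\max_y\|\tilde h_y\|\,I\Big)\ge0 .
\]
By \eqref{eq:frame}, we have $\E_zv_z\ot\tilde h_z=\E_zv_z\ot h_z$ and $\E_z\tilde h_z=\E_zX_z=0$. Hence \eqref{eq:nu} applies and gives
\begin{equation}\label{eq:nu2}
\nu(Z)\le\frac{k\sqrt d}{f_1}\Big(1+\|\E_zh_z\|+\max_z\|\tilde h_z\|\Big).
\end{equation}

The matrices in \eqref{eq:nu2} are fixed polynomials in $\Delta$ independent normalized GUE matrices. By the theorem of Haagerup and Thorbj\o rnsen \cite{HT}, their norms converge in probability, as $d\to\infty$, to the norms of the same polynomials in free semicircular elements. In this limit $X_z$ becomes the semicircular element $x(v_z)$ on the full Fock space over $H_k'$, and $U_j(x(v_z))$ is the Wick product associated with $v_z^{\ot j}$. Bo\.zejko's version of the Haagerup inequality (see \cite[Theorem 5.3.4]{BS}) states, for such products, that
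\[
\Big\|\sum_yc_yU_j(x(v_y))\Big\|\le(j+1)\Big|\sum_yc_yv_y^{\ot j}\Big| .
\]
For $j\ge2$ we have $|\E_yv_y^{\ot j}|^2=\E_{y,y'}\la v_y,v_{y'}\ra^j\le1/\Delta$. Next, the norm of $\xi_z=\Delta\E_y\la v_z,v_y\ra v_y^{\ot j}$ does not depend on $z$, because $\Omega$ is a group acting isometrically. Averaging over $z$ and using \eqref{eq:frame}, we find
\[
|\xi_z|^2=\Delta\E_{y,y'}\la v_y,v_{y'}\ra^{j+1}\le\Delta^{-2}\E_{y,y'}\big||\la y,y'\ra|^2-k\big|^3\le C/k .
\]
So the limits of the two norms in \eqref{eq:nu2} are at most $C(f)/\sqrt k$. For $k$ large and then $d$ large, the median of $\nu(Z)$ is thus at most $(\frac12+\frac\delta2)k\sqrt d$. The first assertion and sublinearity show that $\nu$ is $k$-Lipschitz, and Gaussian concentration completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Fix a small $\delta>0$ and a large $k$. Write $G^\circ=\sum_BZ_B+\sum_aE_{aa}\ot G^\circ_{aa}$, where $Z_B$ collects the off-diagonal blocks of $G^\circ$ indexed by $B\times B$. Let $I_B=\sum_{a\in B}E_{aa}$. Then
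\[
\lambda I+G^\circ=\sum_B\big(\nu(Z_B)I_B\ot I+Z_B\big)+\sum_aE_{aa}\ot\Big(G_{aa}^\circ+\lambda I-\sum_{B\ni a}\nu(Z_B)I\Big).
\]
There are fewer than $d^2$ blocks. By a union bound, w.h.p.\ we have $\nu(Z_B)\le(\frac12+\delta)k\sqrt d$ for all blocks of size $k$, while $\nu(Z_B)\le C\sqrt d$ for all blocks of size $2$ and $\|G^\circ_{aa}\|\le C\sqrt d$ for all $a$. If $\lambda=(\frac12+2\delta)d^{3/2}$ and $k$ is large, all terms of the last sum are then positive for large $d$.

Thus $\lambda I+G^\circ$ lies in a cone as in Lemma \ref{lem:up}, with $r\le3^kd^2+d$. The same identity, with any small element of $H$ in place of $G^\circ$, shows that $I$ is interior to this cone. We conclude by taking $\delta$ small in terms of $\e$.
\end{proof}

\subsection{Many terms below the threshold}\label{sec:cells}

Let $\eta\in(0,1)$. For $a\in\cD$, put $\cD(a)=\{\sigma\in\cD:|\sigma-a|\le\eta\}$. The purer $a$ is, the smaller is our bound on the width of this set.

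\begin{lemma}\label{lem:local}
We have $w(\cD(a))\le2\sqrt d\,(1-|a|+3\sqrt\eta)$.
\end{lemma}

\begin{proof}
Let $P$ be the spectral projection of $a$ for the eigenvalues exceeding $\eta$, and let $Q=I-P$. Then $\rank P\le1/\eta$ and $|Qa|\le\sqrt\eta$. For $\sigma\in\cD(a)$ we get
\[
\tr P\sigma\ge\tr Pa-\sqrt\eta\ge|Pa|-\sqrt\eta\ge|a|-2\sqrt\eta .
\]
So the matrices $Q\sigma Q$ are positive with trace at most $1-|a|+2\sqrt\eta$, and they form a set of width at most $2\sqrt d\,(1-|a|+2\sqrt\eta)$. The matrices $\sigma-Q\sigma Q$ lie in a ball of radius $\eta$ in a subspace of dimension at most $2d/\eta$. Such a ball has width at most $\sqrt{2\eta d}$.
\end{proof}

By Sudakov's inequality, $\cD$ has an $\eta$-net of cardinality at most $\exp(Cd/\eta^2)$. The probability vectors in $\R^r$ have an $\eta$-net for the $\ell_1$ norm of cardinality at most $(3/\eta)^r$. Given $a_1,b_1,\dots,a_r,b_r$ in the first net and $p$ in the second, we call \emph{cell} the set
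\[
\cA=\Big\{\sum_{i=1}^rq_i\,\sigma_i\ot\tau_i\ :\ \sigma_i\in\cD(a_i),\ \tau_i\in\cD(b_i),\ \|q-p\|_1\le\eta\Big\},
\]
where $q$ is a probability vector. The states with $R\le r$ are covered by at most $\exp(Crd/\eta^2)$ cells. Expanding around $a_i$ and $b_i$ gives
\begin{equation}\label{eq:cell}
\cA\subset\sum_ip_i\,a_i\ot b_i+\cA_1+\cA_2+\cA_3 ,
\end{equation}
where
\[
\cA_1=\sum_ip_i\,a_i\ot(\cD(b_i)-b_i),\qquad\cA_2=\sum_ip_i\,(\cD(a_i)-a_i)\ot b_i ,
\]
and $\cA_3$ consists of the operators $\sum_ip_i(\sigma_i-a_i)\ot(\tau_i-b_i)+\sum_i(q_i-p_i)\sigma_i\ot\tau_i$. By Chevet's inequality,
\begin{equation}\label{eq:A3}
w(\cA_3)\le C\eta\sqrt d .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By (F1) we may assume that $s\ge c_0d^3$. For $\alpha,\beta\in[0,1]$ we have $\alpha(1-\beta)+\beta(1-\alpha)\le1$. Lemma \ref{lem:local} therefore shows that every cell satisfies
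\[
w(\cA)\le2\sqrt d\sum_ip_i\big(|a_i|(1-|b_i|)+|b_i|(1-|a_i|)\big)+C\sqrt{\eta d}\le(2+C\sqrt\eta)\sqrt d .
\]
We have $\kappa\le\frac12\sqrt{1-\e}\,d^{7/2}$. If $\eta$ is a small multiple of $\e^2$, it follows that $w(\widehat\cA)\le(1-\e/4)m$ for large $d$. Lemma \ref{lem:test}(b) with $Y=G$ gives $\gamma(\widehat\cA)\le2\exp(-\e^2m/32)$. Summing over the cells, and using (F2) and Lemma \ref{lem:down}, we obtain
\[
\P(R(\rho)\le r)\le o(1)+2\exp\big(Cd^{7/2}+C\e^{-4}rd-\e^2d^4/32\big).
\]
This tends to $0$ for $r=\lfloor c\,\e^6d^3\rfloor$.
\end{proof}

\section{Proof that $4d^3$ is a threshold}\label{sec:four}

\subsection{Exactly $d^2$ terms above the threshold}

Expanding a state in a fixed family of positive local operators, and checking that the coefficients are positive, is a familiar way to prove separability near the identity; see \cite{Braunstein}. To reach the constant $4$ with no redundant term, we need an orthonormal basis whose elements are almost positive.

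\begin{lemma}\label{lem:basis}
If $k$ is an odd prime, $H_k'$ has an orthonormal basis $(F_j)$ such that $F_j\ge-c_kI$ for all $j$, where $c_k=1/(k-\sqrt k)$, and $\|\sum_jF_j\|\le\sqrt k$.
\end{lemma}

\begin{proof}
For $t,l\in\mathbf Z_k$, let $P_{t,l}$ be the projection onto the vector $(e^{2\pi i(ta^2+la)/k})_{a\in\mathbf Z_k}$. These are the standard mutually unbiased bases \cite{WF}. For fixed $t$ the projections are pairwise orthogonal, and $\la P_{t,l},P_{t',l'}\ra=1/k$ for $t\ne t'$. For $l\ne0$ put
\[
F_{t,l}=P_{t,l}+k^{-1/2}P_{t,0}-c_k(I-P_{t,0})\ge-c_kI .
\]
This is a combination of $P_{t,0},\dots,P_{t,k-1}$ whose coefficients sum to zero. Hence it has zero diagonal, and it is orthogonal to $F_{t',l'}$ for $t'\ne t$. Also
\[
\la F_{t,l},F_{t,l'}\ra=\delta_{ll'}+1/k-2c_k+(k-1)c_k^2=\delta_{ll'} .
\]
Finally $\sum_{t}\sum_{l\ne0}F_{t,l}=\sqrt k\,(\sum_tP_{t,0}-I)$. The matrix in parentheses has entry $1$ at $(a,-a)$ for $a\ne0$, and $0$ elsewhere, so its norm is $1$.
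\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(v)]
The operator Schmidt rank of $\rho$ is almost surely $d^2$, so only the upper bound needs proof. Fix a small $\delta>0$ and a large prime $k$, and take the blocks of Section \ref{sec:blocks}. On each block of size $k$ use Lemma \ref{lem:basis}. On each block of size $2$ use the two normalized off-diagonal Pauli matrices, and set $c_2=1$. This gives an orthonormal basis $F_1,\dots,F_{d^2-d}$ of $H_d'$. If $F_j$ belongs to the block $B$, let $S_j=F_j+c_{|B|}I_B\ge0$. For $k$ large and then $d$ large,
\[
\sum_jS_j\le\Big(\frac d{k-1}\big(k(k-1)c_k+\sqrt k\big)+3k^3\Big)I\le(1+\delta)d\,I .
\]
We complete the family by the $d$ positive matrices
\[
S_a'=E_{aa}+\frac1{\delta d^2}\Big((1+\delta)d\,I-\sum_jS_j\Big).
\]
Summing over $a$, and then substituting back for $I$, we obtain
\begin{gather}
(1+2\delta)d\,I=\sum_jS_j+\delta d\sum_aS_a',\label{eq:bary}\\
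E_{aa}=S_a'+\frac1{1+2\delta}\Big(\frac1{d^2}\sum_jS_j-\frac{1+\delta}d\sum_bS_b'\Big).\label{eq:Eaa}
\end{gather}
In particular the $d^2$ matrices $S_j,S_a'$ form a basis of $H_d$. By \eqref{eq:bary}, the identity is interior to the associated cone $\cC$ of Lemma \ref{lem:up}.

Write $G^\circ=\sum_jF_j\ot g_j+\sum_aE_{aa}\ot G^\circ_{aa}$, where the $g_j$ are independent GUE matrices. Then $G^\circ=\sum_jS_j\ot g_j+\sum_aE_{aa}\ot h_a$, where each $h_a-G_{aa}^\circ$ is a GUE matrix multiplied by a scalar of size at most $C(k)\sqrt d$. So w.h.p.\ $\|g_j\|\le(2+\delta)\sqrt d$ and $\|h_a\|\le C(k)d$ for all $j$ and $a$. Put $h=(1+2\delta)^{-1}\sum_ah_a$ and $t=(2+2\delta)\sqrt d$. By \eqref{eq:bary} and \eqref{eq:Eaa},
\[
(1+2\delta)dt\,I+G^\circ=\sum_jS_j\ot\Big(tI+g_j+\frac h{d^2}\Big)+\sum_aS_a'\ot\Big(\delta dt\,I+h_a-\frac{1+\delta}d\,h\Big).
\]
Since $\|h\|\le C(k)d^2$, all the second factors are positive for large $d$. Lemma \ref{lem:up} applies with $r=d^2$ and $\lambda=(1+2\delta)(2+2\delta)d^{3/2}$, and it remains to take $\delta$ small.
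\end{proof}

\subsection{A proportional excess below the threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
By (F1) we may assume that $s\ge c_0d^3$. Two constants $0<\delta_2<\delta_1<1/4$, depending only on $\e$, will be chosen below. We use the cells of Section \ref{sec:cells} with $r=\lfloor(1+\delta_2)n\rfloor$ and $\eta=d^{-1/4}$. There are at most $\exp(Cd^{7/2})$ of them. By (F2) and Lemma \ref{lem:down}, it suffices to prove that, for large $d$,
\begin{equation}\label{eq:goal}
\gamma(\widehat\cA)\le2\exp(-c(\e)m)
\end{equation}
for every cell $\cA$ meeting $\cE$. Fix such a cell; all estimates below are uniform in this choice. By \eqref{eq:cell} and \eqref{eq:A3}, the set $\widehat\cA$ is contained in a translate of $\kappa\cA_1+\kappa\cA_2+\cA_3'$, where $w(\cA_3')=o(m)$. We will use repeatedly that $2\kappa\sqrt d\le4m$.

\smallskip
\emph{Step 1: one party supplies almost a basis.}
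Define $U,V:\R^r\to H_d$ by $Ue_i=\sqrt{p_i}\,a_i$ and $Ve_i=\sqrt{p_i}\,b_i$. Both maps have Hilbert--Schmidt norm at most $1$. For $\theta>0$, let $P_\theta$ and $Q_\theta$ be the orthogonal projections in $H_d$ onto the span of the left singular vectors of $U$ and $V$, respectively, with singular values at least $\theta/d$. Each map has at most $n$ nonzero singular values, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\sum_ip_i|(1-P_\theta)a_i|\le\theta,\qquad\sum_ip_i|(1-Q_\theta)b_i|\le\theta .
\end{equation}

Regard elements of $H_d\ot H_d$ as operators on $H_d$. Then $UV^T=\sum_ip_i\,a_i\ot b_i$ is within $3\eta$, in nuclear norm, of a state $\rho'\in\cA\cap\cE$. The nuclear norm of $\rho'$ is at most $1/d+d\,|\rho'-I/n|\le1/d+3d/\sqrt s$. So $UV^T$ has nuclear norm $o(1)$. On the other hand, the subspaces $U^T(\operatorname{ran}P_\theta)$ and $V^T(\operatorname{ran}Q_\theta)$ of $\R^r$ intersect in dimension at least $\rank P_\theta+\rank Q_\theta-r$. Therefore $UV^T$ has at least that many singular values of size at least $\theta^2/n$. For fixed $\theta$ we deduce
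\begin{equation}\label{eq:ranks}
\rank P_\theta+\rank Q_\theta\le r+o(n).
\end{equation}

Let $\theta_j=\delta_j^2/16$ for $j=1,2$. Suppose that, for some $j$, both $P_{\theta_j}$ and $Q_{\theta_j}$ have rank at most $(1-\delta_j)n$. Take $Y=((1-P_{\theta_j})\ot(1-Q_{\theta_j}))G$. Then $\E\la Y,G\ra\ge\delta_j^2m$, while \eqref{eq:tail} gives
\[
w_Y(\widehat\cA)\le8\theta_jm+o(m)=\delta_j^2m/2+o(m).
\]
In this case Lemma \ref{lem:test}(b) proves \eqref{eq:goal}.

In the remaining case, after exchanging the parties if necessary, we have $\rank P_{\theta_2}>(1-\delta_2)n$. By \eqref{eq:ranks}, $\rank Q_{\theta_1}\le\rank Q_{\theta_2}\le3\delta_2n<(1-\delta_1)n$. So it is again $P_{\theta_1}$ which has large rank. Writing $P=P_{\theta_1}$ and $Q=Q_{\theta_2}$, we have
\[
\ell:=\rank P>(1-\delta_1)n,\qquad\rank Q\le3\delta_2n .
\]

\emph{Step 2: a test map for $\cA_1$.}
Fix a nonzero Lipschitz function $f\ge0$ supported in $[2-\e/16,2]$. By the semicircle law, $t_d=d^{-1}\E\tr f(g/\sqrt d)$ has a positive limit. For $X\in H_d$ put
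\[
\varphi(X)=\sqrt d\,\big(I-t_d^{-1}f(-X/\sqrt d)\big).
\]
Functional calculus preserves Lipschitz constants in the Hilbert--Schmidt norm. Hence, for large $d$, the map $\varphi$ is $\Lambda_0$-Lipschitz with $\Lambda_0=\Lambda_0(\e)$. Moreover,
\[
\varphi(X)\le\sqrt d\,I,\qquad\E\varphi(g)=0,\qquad\E\la\varphi(g),g\ra\ge(2-\e/16)d^2 .
\]

Let $PU=\sum_{j\le\ell}\lambda_ju_jv_j^T$ be a singular value decomposition, and set
\[
O=\sum_ju_jv_j^T,\qquad W=\sum_j\lambda_j^{-1}u_jv_j^T,\qquad\Pi=\sum_jv_jv_j^T=O^TO=U^TW .
\]
We let these maps act on the first tensor factor. Then $O^TG$ belongs to $\R^r\ot H_d$, and its $i$-th component is $\sqrt{\Pi_{ii}}\,g_i$ for a GUE matrix $g_i$. Put $\Phi_i=\sqrt{\Pi_{ii}}\,\varphi(g_i)$, with $\Phi_i=0$ if $\Pi_{ii}=0$. The vector $\Phi=(\Phi_i)_{i\le r}$ is a centered $\Lambda_0$-Lipschitz function of $G$. Our test map is
\[
Y=d^{-1}W\Phi .
\]
It is centered and $\Lambda$-Lipschitz, with $\Lambda=\Lambda_0/\theta_1$.

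When $\Pi_{ii}\neq0$, the conditional expectation of $(W^TG)_i$ given $g_i$ is $(W^TO)_{ii}\,g_i/\sqrt{\Pi_{ii}}$. When $\Pi_{ii}=0$, we have $(W^TO)_{ii}=0$. Also $\tr W^TO=\sum_j\lambda_j^{-1}\ge\ell^{3/2}$, because $\sum_j\lambda_j^2\le1$. Consequently,
\begin{equation}\label{eq:YG}
\E\la Y,G\ra=d^{-1}\tr(W^TO)\,\E\la\varphi(g),g\ra\ge(2-\e/16)(1-\delta_1)^{3/2}m .
\end{equation}

Next, $\cA_1$ is contained in a translate of $\sum_ip_i\,a_i\ot\cD$, and $U^TY=d^{-1}\Pi\Phi$. Therefore
\[
w_Y(\cA_1)\le d^{-1}\sum_i\sqrt{p_i}\ \E\lambda_{\max}\big((\Pi\Phi)_i\big).
\]
We have $\Phi_i\le\sqrt d\,I$, and $(\Pi\Phi)_i-\Phi_i$ is a centered function of $G$ with Lipschitz constant at most $\Lambda_0\sqrt{1-\Pi_{ii}}$. By Lemma \ref{lem:test}(a) applied to the set $\cD$, the last expectation is at most $\sqrt d\,(1+\pi\Lambda_0\sqrt{1-\Pi_{ii}})$. The Cauchy--Schwarz inequality gives $w_Y(\cA_1)\le d^{-1/2}(\sqrt r+\pi\Lambda_0\sqrt{r-\ell})$. As $\kappa\le(2-\e/4)d^{7/2}$, we get
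\begin{equation}\label{eq:YA}
w_Y(\kappa\cA_1)\le(2-\e/4)\big(\sqrt{1+\delta_1}+\pi\Lambda_0\sqrt{2\delta_1}\big)m .
\end{equation}
We now fix $\delta_1$ so small that \eqref{eq:YG} and \eqref{eq:YA} imply $\E\la Y,G\ra-w_Y(\kappa\cA_1)\ge\e m/8$. This also fixes $\Lambda$, independently of $\delta_2$.

\smallskip
\emph{Step 3: the set $\cA_2$ is negligible.}
We have $\kappa\cA_2\subset\cB+\cB'$, where $\cB=(1\ot Q)\kappa\cA_2$ and $\cB'=(1\ot(1-Q))\kappa\cA_2$. By \eqref{eq:tail}, $w(\cB')\le4\theta_2m$. The set $\cB$ has width at most $4m$ and lies in a subspace of dimension at most $3\delta_2m$. By Sudakov's inequality it is covered by $\exp(C\sqrt{\delta_2}\,m)$ balls of that subspace of radius $\delta_2^{-1/4}\sqrt m$. Each of these balls has width at most $2\delta_2^{1/4}m$.

Using Lemma \ref{lem:test}(a), we conclude that $\widehat\cA$ is covered by $\exp(C\sqrt{\delta_2}\,m)$ compact sets $\cA'$, each satisfying
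\[
\E\la Y,G\ra-w_Y(\cA')\ge\big(\e/8-C\Lambda\delta_2^{1/4}-o(1)\big)m .
\]
For small $\delta_2$ and large $d$, the right-hand side is at least $\e m/16$. Lemma \ref{lem:test}(b) then gives
\[
\gamma(\widehat\cA)\le2\exp\Big(C\sqrt{\delta_2}\,m-\frac{\e^2m}{512\Lambda^2}\Big),
\]
which proves \eqref{eq:goal} if $\delta_2$ is small enough.
\end{proof}

\section{Estimation of the length}\label{sec:length}

For $\Xi=\sum_{a,b}E_{ab}\ot\Xi_{ab}\in H$, define
\[
N_a=\Big\|\sum_b\big(\Xi_{ab}\Xi_{ab}^\dagger+\Xi_{ab}^\dagger\Xi_{ab}\big)\Big\|^{1/2},\qquad\Theta(\Xi)=\Big(\sum_aN_a^2\Big)^{1/2}.
\]
Then $\Theta$ is a norm on $H$, and
\begin{equation}\label{eq:Theta}
\Theta(\Xi)\le\sqrt2\,|\Xi|,\qquad\Theta(\Xi)\le\sqrt2\,d\max_{a,b}\|\Xi_{ab}\| .
\end{equation}
The following criterion is a form of block diagonal dominance. By \eqref{eq:Theta}, it contains the Gurvits--Barnum theorem \cite{GB} up to a factor $2$.

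\begin{lemma}\label{lem:absorb}
If $t\ge\sqrt2\,\Theta(\Xi)$, then $tI+\Xi$ is separable and $L(tI+\Xi)\le2d^3$.
\end{lemma}

\begin{proof}
Indices with $N_a=0$ correspond to zero rows and columns of $\Xi$, and we omit them from the ratios below. For $a<b$, let $\Xi_{ab}=\sum_l\lambda_lu_lv_l^\dagger$ be a singular value decomposition, and let $\alpha=N_b/N_a$. For a cube root of unity $\omega$, put $x=\alpha^{1/2}e_a+\omega\alpha^{-1/2}e_b$ and $y=u_l+\bar\omega v_l$. The average of $xx^\dagger\ot yy^\dagger$ over $\omega$ is
\[
(\alpha E_{aa}+\alpha^{-1}E_{bb})\ot(u_lu_l^\dagger+v_lv_l^\dagger)+E_{ab}\ot u_lv_l^\dagger+E_{ba}\ot v_lu_l^\dagger .
\]
Multiply by $\lambda_l$, and sum over $l$ and over $a<b$. The result has length at most $\frac32d^2(d-1)$ and the same off-diagonal blocks as $\Xi$. Its $a$-th diagonal block is $\sum_{b\ne a}(N_b/N_a)M_{ab}$, where $M_{ab}=(\Xi_{ab}\Xi_{ab}^\dagger)^{1/2}+(\Xi_{ab}^\dagger\Xi_{ab})^{1/2}$. For every unit vector $v$,
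\[
\sum_b\frac{N_b}{N_a}\la v,M_{ab}v\ra\le\frac{\Theta(\Xi)}{N_a}\Big(\sum_b\la v,M_{ab}v\ra^2\Big)^{1/2}\le\sqrt2\,\Theta(\Xi)\le t .
\]
Here the sum includes $b=a$, and $-\Xi_{aa}\le M_{aa}$. So what remains of $tI+\Xi$ is block diagonal and positive, and it has length at most $d^2$.
\end{proof}

Combining this lemma with Maurey's empirical method \cite{Maurey} gives a bound which is not specific to random states.

\begin{proposition}\label{prop:sparse}
Let $\rho$ be a separable state on $\C^d\ot\C^d$ such that $\la z,\rho z\ra\le K/n$ for all unit product vectors $z$, where $K\ge1$. Then $L(\rho+\e I/n)\le31Kd^3/\e^2$ for every $\e\in(0,1]$.
\end{proposition}

\begin{proof}
Write $\rho=\E zz^\dagger$, where $z=x\ot y$ and $x,y$ are random unit vectors. For a Haar-random basis of the first factor, the mean of $\sum_a|x_a|^4$ is $2/(d+1)$. We may therefore choose the basis so that the numbers $m_a=\E|x_a|^4$ satisfy $\sum_am_a\le2/d$. In particular $\sum_a\sqrt{m_a}\le\sqrt2$.

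Let $M\ge n$, let $z_1,\dots,z_M$ be independent copies of $z$, and put $\Xi=\rho-M^{-1}\sum_iz_iz_i^\dagger$. Fix $a$, and let $Z=\Xi(e_a\ot I)$, so that $Z^\dagger Z=\sum_b\Xi_{ab}\Xi_{ab}^\dagger$. The matrix $-Z$ is the average of $M$ independent copies of $\zeta=\chi-\E\chi$, where $\chi=\bar x_azy^\dagger$. By hypothesis,
\[
\E Z^\dagger Z\le M^{-1}\E|x_a|^2yy^\dagger\le\frac K{Mn}I .
\]
Let primes denote independent copies. Centering is an orthogonal projection in $L^2$, so
\[
\E|\zeta^\dagger\zeta'|^2\le\E|\chi^\dagger\chi'|^2=\E|x_a|^2|x_a'|^2|\la z,z'\ra|^2\le\E|x_a|^4|\la z,z'\ra|^2\le Km_a/n .
\]
Also $\E|\zeta^\dagger\zeta|^2\le\E|\zeta|^4\le16m_a$. In $\sum_{i,j}\zeta_i^\dagger\zeta_j$, the centered diagonal part and the off-diagonal part are orthogonal in $L^2$. Hence
\[
\E|Z^\dagger Z-\E Z^\dagger Z|^2\le\frac{16m_a}{M^3}+\frac{2Km_a}{M^2n}\le\frac{18Km_a}{M^2n}.
\]
It follows that $\E\|Z^\dagger Z\|\le K/(Mn)+\sqrt{18Km_a}/(Md)$. The sum of these bounds over $a$ is at most $7K/(Md)$.

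The sums $\sum_b\Xi_{ab}^\dagger\Xi_{ab}$ are treated by replacing $x$ with $\bar x$, which changes neither $|x_a|$ nor $|\la z,z'\ra|$. Thus $\E\Theta(\Xi)^2\le14K/(Md)$. For $M=\lceil28Kd^3/\e^2\rceil$, some realization satisfies $\sqrt2\,\Theta(\Xi)\le\e/n$. Lemma \ref{lem:absorb} then gives $L(\rho+\e I/n)\le M+2d^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The states of length at most $r$ form a semialgebraic set of dimension at most $r(4d-3)-1$ \cite[Theorem 8]{CD}. Since $\mu_{n,s}$ has a density, $L(\rho)>d^3/4$ almost surely.

By (F3) and (F4), w.h.p.\ $\|\rho-I/n\|_{\cS_0}\le(1+\e)^{-1/2}+o(1)\le(1+\e/3)^{-1}$. Then $\rho'=I/n+(1+\e/3)(\rho-I/n)$ is a separable state, and $\rho'\le2I/n$ w.h.p.\ by (F2). Since $\rho$ is proportional to $\rho'+(\e/3)I/n$, Proposition \ref{prop:sparse} completes the proof.
\end{proof}

\section{Separability begins before $d^3/4$}\label{sec:s0}

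It remains to prove \eqref{eq:s0}. We weight the pure product states by an exponential of their overlap with $G$. The error is then estimated by a second moment computation, as for a spin glass at high temperature.

For $X\in H$, let $X_*$ be its orthogonal projection onto the span of the products of two traceless matrices. We can write $X-X_*=A\ot I+I\ot B$ with orthogonal terms, so that $\|A\|,\|B\|\le|X-X_*|/\sqrt d$. Therefore
\begin{equation}\label{eq:localpart}
tI+X-X_*\ \text{ is separable whenever }\ t\ge2|X-X_*|/\sqrt d .
\end{equation}
Let $dz$ be the law of $z=x\ot y$, where $x,y$ are independent uniformly distributed unit vectors in $\C^d$. Put $X(z)=\la z,Xz\ra$. The usual formula for fourth moments on the sphere gives
\begin{equation}\label{eq:moments}
\int X_*(z)\,zz^\dagger\,dz=\frac{X_*}{d^2(d+1)^2},\qquad\int X_*(z)^2\,dz=\frac{|X_*|^2}{d^2(d+1)^2}.
\end{equation}
The Gaussian process $G_*(z)$ has covariance
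\[
q(z,z')=(u-1/d)(v-1/d),\qquad u=|\la x,x'\ra|^2,\quad v=|\la y,y'\ra|^2 .
\]

Fix $b>0$ with $b^2<24/5$; in this section constants may depend on $b$. Let $\beta=b\sqrt d$, and consider the separable operator
\[
\Psi=\int\exp\big(\beta G_*(z)-\beta^2q(z,z)/2\big)\,zz^\dagger\,dz .
\]
Let $\Psi=\sum_{j\ge0}\Psi_j$ be its Wiener chaos expansion. Then
\begin{equation}\label{eq:chaos}
\Psi_0=\frac In,\qquad\Psi_1=\frac{\beta G_*}{d^2(d+1)^2},\qquad\E|\Psi_j|^2=\frac{\beta^{2j}}{j!}\iint uv\,q^j\,dz\,dz' .
\end{equation}

\begin{lemma}\label{lem:chaos}
We have $\E|\Psi_2|^2\le Cd^{-4}$ and $\sum_{j\ge3}\E|\Psi_j|^2\le Cd^{-5}$. Moreover, $\Theta((\Psi_2)_*)\le Cd^{-5/2}$ w.h.p.
\end{lemma}

\begin{proof}
In \eqref{eq:chaos}, the variables $u,v$ are independent, with density $(d-1)(1-u)^{d-2}$ on $[0,1]$. Their $j$-th moments are at most $j!\,d^{-j}$, and the first estimate follows.

For the second, we use the inequality $-\log(1-u)\ge\frac{12}5u^2$ on $[0,1)$. Indeed, the difference vanishes at $0$, tends to infinity at $1$, and has its only interior local minimum at $u=(1+6^{-1/2})/2$, where it exceeds $0.02$. Since $|q|\le uv+1/d\le(u^2+v^2)/2+1/d$, we get
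\[
e^{\beta^2|q|}\le e^{b^2}\big((1-u)(1-v)\big)^{-\theta d},\qquad\theta=5b^2/24<1 .
\]
Consequently, for large $d$,
\begin{align*}
\sum_{j\ge3}\E|\Psi_j|^2&\le\beta^6\iint uv\,|q|^3e^{\beta^2|q|}\,dz\,dz'\\
&\le Cd^3\Big(d\int_0^1(u+1/d)^4(1-u)^{(1-\theta)d-2}\,du\Big)^2\le Cd^{-5}.
\end{align*}

Finally, let $\Xi=(\Psi_2)_*$. For a fixed unit product vector $z'$,
\[
\Xi(z')=\frac{\beta^2}2\int q(z,z')\big(G_*(z)^2-\E G_*(z)^2\big)\,dz
\]
is a centered quadratic form in $G$. Its law does not depend on $z'$. By \eqref{eq:moments}, its variance is therefore at most $d^{-4}\E|\Xi|^2\le Cd^{-8}$.

We next bound the operator norm of this form. For $X\in H$ we have $\|X(\cdot)\|_{L^4(dz)}\le9\|X(\cdot)\|_{L^2(dz)}$. This follows from Gaussian hypercontractivity for polynomials of degree $4$, after factoring out the lengths of the two Gaussian vectors. So if $|X|=1$, then
\[
\beta^2\int|q(z,z')|\,X_*(z)^2\,dz\le\beta^2\|q(\cdot,z')\|_{L^2}\|X_*(\cdot)\|_{L^4}^2\le Cd\cdot d^{-2}\cdot d^{-4}.
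\]
The Hanson--Wright inequality (see \cite{Vershynin}) now shows that $|\Xi(z')|\le C(\sqrt t\,d^{-4}+t\,d^{-5})$ with probability at least $1-2e^{-t}$. Take $t$ to be a large multiple of $d$, and let each factor of $z'$ run over a $1/4$-net of the sphere. This gives $\sup_{z'}|\Xi(z')|\le Cd^{-7/2}$ w.h.p. By polarization, $\max_{a,b}\|\Xi_{ab}\|\le Cd^{-7/2}$, and \eqref{eq:Theta} yields the claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:s0}]
By Lemma \ref{lem:chaos}, \eqref{eq:Theta} and Markov's inequality, w.h.p.
\[
\Theta\Big((\Psi_2)_*+\sum_{j\ge3}\Psi_j\Big)\le d^{-9/4},\qquad|\Psi_2-(\Psi_2)_*|\le d^{-7/4}.
\]
Lemma \ref{lem:absorb} and \eqref{eq:localpart} then show that $4d^{-9/4}I-\sum_{j\ge2}\Psi_j$ is separable. Adding $\Psi$, we find that $(1+4d^{-1/4})I/n+\Psi_1$ is separable.

Also $|G^\circ-G_*|\le2d$ w.h.p., so that $4\sqrt d\,I+G^\circ-G_*$ is separable by \eqref{eq:localpart}. Hence $\lambda I+G^\circ$ is w.h.p.\ separable, for a deterministic $\lambda=(1+o(1))d^{3/2}/b$. In other words, $\|G^\circ\|_{\cS_0}\le n\lambda$ w.h.p. This gauge is $n$-Lipschitz, so its mean is at most $n(\lambda+C)$. Thus $s_0\le(1+o(1))d^3/b^2$, and we let $b^2$ tend to $24/5$. This completes the proof of Theorem \ref{thm:main}.
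\end{proof}

\section{Remarks and open questions}\label{sec:misc}

\subsection{The constant $5/24$}
Inequality \eqref{eq:s0} dispenses with the logarithm in the upper bound of \cite{ASY}. Its role here is to place the drop of the separable rank strictly inside the separable phase. We have not tried to optimize the constant.

\subsection{Universal local states}
In (iii) and (v), the states of the first party do not depend on $\rho$. In (v), moreover, the operators $p_i\tau_i$ are linear functions of $\rho$. Parts (ii) and (iv) show that adapting both families to $\rho$ moves neither threshold.

\subsection{Between and at the thresholds}
Suppose that $s/d^3\to t\in(1/4,4)$. Theorem \ref{thm:main} confines $R(\rho)/d^2$ w.h.p.\ to a compact subinterval of $(1,\infty)$. We do not know whether this ratio converges. The theorem also leaves open the order of $R(\rho)$ at $s=\lfloor d^3/4\rfloor$, and the order of $L(\rho)$ when $s/s_0\to1$.

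\appendix

\section{Induced states and Gaussian matrices: Lemmas \ref{lem:up} and \ref{lem:down}}\label{app:transfer}

\begin{proof}[Proof of Lemma \ref{lem:up}]
Let $K$ be the set of states in $\cC$. It is a convex body with $I/n$ in its interior, and by assumption $G^\circ\in n\lambda K_0$ w.h.p. Let $t_d$ be the radius of the largest centered ball in $n\lambda K_0$. This set lies in a half-space whose boundary is at distance $t_d$ from the origin, so $t_d\to\infty$.

The gauge of $K_0$ is $(n\lambda/t_d)$-Lipschitz, and its Gaussian median is at most $n\lambda$. Therefore $\E\|G^\circ\|_{K_0}\le(1+o(1))n\lambda$. By (F3), $\E\|\rho-I/n\|_{K_0}\le(1+\e)^{-1/2}+o(1)$. By (F4), applied with the radius $t_d/(n\lambda)$, the variable $\|\rho-I/n\|_{K_0}$ is w.h.p.\ within $o(1)$ of its median. Since it is nonnegative, this median is at most its mean plus $o(1)$. So $\rho\in K$ w.h.p.
\end{proof}

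\begin{proof}[Proof of Lemma \ref{lem:down}]
Let $X=\kappa(\rho-I/n)$, so that $n\rho=I+X/\sqrt s$. The event $\rho\in\cE$ reads $\|X\|\le3d$. On this set, since $\tr X=0$ and $s\ge c_0d^3$, Taylor's formula gives
\[
(s-n)\log\det(I+X/\sqrt s)=-\tfrac12|X|^2+O(d^{7/2}).
\]
The ratio of the densities of $X$ and $G^\circ$ on the set $\{\|X\|\le3d\}$ is therefore a constant times $\exp(O(d^{7/2}))$. Both laws give this set probability $1-o(1)$, so the constant is itself $\exp(O(d^{7/2}))$. Thus
\[
\mu_{n,s}(\cA\cap\cE)\le\exp(Cd^{7/2})\,\P\big(G^\circ\in\kappa(\cA-I/n)\big).
\]
Finally, $G-G^\circ$ is independent of $G^\circ$ and lies in $J$ with probability greater than $1/2$. So the last probability is at most $2\gamma(\widehat\cA)$.
\end{proof}

\section{Lipschitz test maps: Lemma \ref{lem:test}}\label{app:test}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $h(y)=\sup_{x\in\cA}\la y,x\ra$. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} states that, for every convex function $h$ and every centered Lipschitz function $Y$ of $G$,
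\[
\E h(Y)\le\E h\big(\tfrac\pi2DY(G)\,G'\big),
\]
where $G'$ is an independent copy of $G$. Given $G$, the vector $DY(G)G'$ is a centered Gaussian vector with covariance at most $\Lambda^2I$. Completing it to covariance $\Lambda^2I$ by an independent Gaussian vector, and using Jensen's inequality, we obtain (a).

For (b), let $F$ be the distance from $G$ to $\cA$. Then $|Y|\,F\ge\la Y,G\ra-h(Y)$, so $\E|Y|F\ge\delta m$. The Gaussian Poincar\'e inequality gives $\E|Y|^2\le\Lambda^2m$ and $\operatorname{Var}F\le1$. By the Cauchy--Schwarz inequality, $(\E F)^2\ge\delta^2m/\Lambda^2-1$. Since $F$ is $1$-Lipschitz,
\[
\gamma(\cA)=\P(F=0)\le\exp\big(-(\E F)^2/2\big)\le2\exp(-\delta^2m/2\Lambda^2).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Aubrun} G. Aubrun, \emph{Partial transposition of random states and non-centered semicircular distributions}, Random Matrices Theory Appl. 1 (2012), 1250001.

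\bibitem{ASY} G. Aubrun, S. J. Szarek and D. Ye, \emph{Entanglement thresholds for random induced states}, Comm. Pure Appl. Math. 67 (2014), 129--171; arXiv:1106.2264.

\bibitem{BS} P. Biane and R. Speicher, \emph{Stochastic calculus with respect to free Brownian motion and analysis on Wigner space}, Probab. Theory Related Fields 112 (1998), 373--409.

\bibitem{Braunstein} S. L. Braunstein, C. M. Caves, R. Jozsa, N. Linden, S. Popescu and R. Schack, \emph{Separability of very noisy mixed states and implications for NMR quantum computing}, Phys. Rev. Lett. 83 (1999), 1054--1057.

\bibitem{CD} L. Chen and D. \v Z. \DJ okovi\'c, \emph{Dimensions, lengths and separability in finite-dimensional quantum systems}, J. Math. Phys. 54 (2013), 022201; arXiv:1206.3775.

\bibitem{CNY} B. Collins, I. Nechita and D. Ye, \emph{The absolute positive partial transpose property for random induced states}, arXiv:1108.1935.

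\bibitem{DDN} G. De las Cuevas, T. Drescher and T. Netzer, \emph{Separability for mixed states with operator Schmidt rank two}, Quantum 3 (2019), 203; arXiv:1903.05373.

\bibitem{DN} G. De las Cuevas and T. Netzer, \emph{Mixed states in one spatial dimension: decompositions and correspondence with nonnegative matrices}, J. Math. Phys. 61 (2020), 041901.

\bibitem{GB} L. Gurvits and H. Barnum, \emph{Largest separable balls around the maximally mixed bipartite quantum state}, Phys. Rev. A 66 (2002), 062311.

\bibitem{HT} U. Haagerup and S. Thorbj\o rnsen, \emph{A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group}, Ann. of Math. 162 (2005), 711--775.

\bibitem{Horodecki} P. Horodecki, \emph{Separability criterion and inseparable mixed states with positive partial transposition}, Phys. Lett. A 232 (1997), 333--339.

\bibitem{JLN} M. A. Jivulescu, N. Lupa and I. Nechita, \emph{Thresholds for reduction-related entanglement criteria in quantum information theory}, arXiv:1503.08008.

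\bibitem{LM} C. Lancien and K. McShane, \emph{Moment-based PPT criteria for random bipartite states}, arXiv:2607.11369.

\bibitem{Lockhart} R. B. Lockhart, \emph{Optimal ensemble length of mixed separable states}, J. Math. Phys. 41 (2000); arXiv:quant-ph/9908050.

\bibitem{Maurey} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique, expos\'e V.

\bibitem{Pisier} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in: Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{VM} P. Vantalon and N. Macris, \emph{Separable decompositions of $2\otimes n$ states with operator Schmidt rank three}, arXiv:2609.39669.

\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Wilson} R. M. Wilson, \emph{An existence theory for pairwise balanced designs, III: Proof of the existence conjectures}, J. Combin. Theory Ser. A 18 (1975), 71--79.

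\bibitem{WF} W. K. Wootters and B. D. Fields, \emph{Optimal state-determination by mutually unbiased measurements}, Ann. Physics 191 (1989), 363--381.

\end{thebibliography}

\end{document}
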